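# Row-wise Scenario Partitions for Two-stage Stochastic Programs with Covering or Network Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition-based relaxation of a two-stage stochastic linear program sums the second-stage constraints over groups of scenarios, using the same groups for every constraint. It can require exponentially many groups. We ask how small the relaxation can be when each of the $m_2$ second-stage constraints has its own partition. We assume fixed recourse, fixed nonnegative second-stage costs and a polyhedral first stage, and we allow an error of $\epsilon$ times the increase in optimal cost caused by the second stage.

For covering recourse with $n_1$ first-stage and $n_2$ second-stage variables, we show that $O(m_2\epsilon^{-1}\log\log n_2+n_1)$ aggregated constraints suffice. For small $\epsilon$ and sufficiently many rows, neither term can be improved by more than a constant factor. For network recourse, $(m_2/\epsilon)^{O(\log m_2)}+n_1$ groups per constraint suffice, and some transportation problems require $m_2^{\Omega(\log m_2)}$ groups even when $\epsilon=1/2$. Both upper bounds are independent of the number of scenarios and of the magnitudes of the data. For general fixed recourse, exponentially many groups can still be necessary.

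## 1 Introduction

We consider the size of aggregated relaxations of the two-stage stochastic linear program

$$z^*=\min_{x\in X}\ c^\top x+\sum_{k\in N}Q(h^k-T^kx),\tag{1}$$

where $N$ is a finite set of scenarios, $X\subseteq\mathbb R^{n_1}$ is a polyhedron, and

$$Q(r):=\min_{y\in\mathbb R_+^{n_2}}\{d^\top y\mid Wy\ge r\}=\sup_{\lambda\in\Lambda}r^\top\lambda,\qquad \Lambda:=\{\lambda\in\mathbb R^{m_2}_+\mid W^\top\lambda\le d\}.\tag{2}$$

The scenario data $T^k$ and $h^k$ are arbitrary. Throughout, we assume that $d\ge0$, that (1) is feasible, and that $z^0:=\min\{c^\top x\mid x\in X\}$ is finite.

Song and Luedtke [15] relax (1) by choosing a partition of $N$ and summing the constraints $T^kx+Wy^k\ge h^k$ over each component. For joint simple recourse, where $W$ is a single column of ones, they prove that some partition with at most $n_1+m_2+1$ components attains $z^*$. For $W=I$ they first treat every row of every scenario as a separate scenario. They leave open which other recourse structures admit small partitions.

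Their treatment of $W=I$ relies on the second-stage problem separating by rows. However, different rows can be aggregated differently even when they share variables. A *row-wise partition* is a list $\mathcal R=(\mathcal N_1,\dots,\mathcal N_{m_2})$ of partitions of $N$, one for each row of $W$. For each column $j$, let $\mathcal C_j$ be the coarsest common refinement of the partitions $\mathcal N_i$ with $W_{ij}\ne0$. We sum row $i$ over each $P\in\mathcal N_i$, and replace $\sum_{k\in C}y_j^k$ by one variable $y_j^C$ for each $C\in\mathcal C_j$. This gives the *row-wise master problem*:

$$z_{\mathcal R}=\min\ c^\top x+\sum_{j=1}^{n_2}\sum_{C\in\mathcal C_j}d_jy_j^C\tag{3a}$$

$$\text{s.t. }\ \sum_{k\in P}T_i^kx+\sum_{j:\,W_{ij}\neq0}\ \sum_{C\in\mathcal C_j:\,C\subseteq P}W_{ij}y_j^C\ge\sum_{k\in P}h_i^k,\quad\forall i,\ \forall P\in\mathcal N_i\tag{3b}$$

$$x\in X,\ y\ge0.\tag{3c}$$

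The *size* of $\mathcal R$ is $|\mathcal R|:=\sum_i|\mathcal N_i|$, the number of constraints (3b). When all $\mathcal N_i$ coincide we call $\mathcal R$ a *common partition*, and (3) is the master problem of [15]. Each variable $y_j^C$ has the same nonzero coefficients as column $j$ of $W$. Thus a covering or network second stage remains a covering or network second stage in (3).

For $\lambda=(\lambda^k)_{k\in N}$, define

$$\mathcal L(\lambda):=\inf_{x\in X}\Big\{c^\top x+\sum_{k\in N}(\lambda^k)^\top(h^k-T^kx)\Big\}.$$

**Lemma 1** *For every row-wise partition $\mathcal R$, we have $z^0\le z_{\mathcal R}\le z^*$. Moreover, $z_{\mathcal R}$ is the maximum of $\mathcal L(\lambda)$ over all $\lambda\in\Lambda^N$ such that, for each $i$, the entry $\lambda_i^k$ is constant on each component of $\mathcal N_i$.*

Proof: Summing a feasible solution of (1) gives a feasible solution of (3) with the same cost, so $z_{\mathcal R}\le z^*$. Since $d\ge0$, we have $z_{\mathcal R}\ge z^0$. Dualize (3b), and let $\lambda_i^k$ be the multiplier of the component of $\mathcal N_i$ that contains $k$. The dual constraint for $y_j^C$ is $\sum_iW_{ij}\lambda_i^k\le d_j$, where $k$ is any member of $C$. The formula follows from linear programming duality. □

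**Definition 1** *A row-wise partition $\mathcal R$ is $\epsilon$-accurate if $z^*-z_{\mathcal R}\le\epsilon(z^*-z^0)$.*

This is a relative version of $\epsilon$-sufficiency in [15]. If $c^\top x\ge0$ on $X$, it implies $z_{\mathcal R}\ge(1-\epsilon)z^*$.

Our question is how large an $\epsilon$-accurate row-wise partition must be. We focus on two classes. The problem has *covering recourse* if $W\ge0$, $W$ has no zero row or column, and $d>0$. It has *network recourse* if each column of $W$ has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. In both classes, a $1/2$-accurate common partition can require $2^{\Omega(m_2)}$ components (Proposition 1). Row-wise partitions behave in three different ways:

1. For covering recourse, size $O(m_2\epsilon^{-1}\log\log n_2+n_1)$ suffices (Theorem 1), where $\log\log n_2$ is understood to be at least one. The first term is necessary for a family of instances with $\epsilon\le1/200$ and $m_2\ge\epsilon^{-2}$ (Theorem 2). The second is necessary for every $\epsilon\le1/2$.
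2. For network recourse, $(m_2/\epsilon)^{O(\log m_2)}+n_1$ components per row suffice (Theorem 3). Size $m_2^{\Omega(\log m_2)}$ can be necessary for $\epsilon=1/2$ (Theorem 4).
3. For general recourse, size $2^{\Omega(m_2)}$ can be necessary for $\epsilon=1/2$, even with at most three small integer entries per column (Proposition 2).

Row aggregation is a classical source of bounds in linear programming [17] and stochastic programming [4]. Rosa and Takriti [14] aggregate both across and within scenarios. The validity of (3) is an instance of these ideas, and our contribution concerns its size. The restriction to unweighted sums, which we take from [15], is what makes the question nontrivial. With arbitrary weights, one row weighted by an optimal dual solution attains $z^*$, but it retains none of the second-stage structure.

Earlier bounds on partition size count the distinct values in an extreme point solution. Bienstock and Zuckerberg [3] do this for precedence constrained problems with side constraints. The bound in [15] explains computational observations in [6] by the same kind of argument. For general fixed recourse, it gives one component per extreme point of $\Lambda$, plus at most $n_1$ others; see also [16]. The extensions to continuous distributions in [7, 13] likewise use one partition for all rows. Recently, [9] applied adaptive aggregation to the linking constraints of a column generation master problem. We are not aware of an earlier scenario-independent bound that is subexponential in $m_2$ for covering or network recourse with arbitrary costs.

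Our proofs draw on two other areas. The covering bound combines the error estimates of randomized rounding [12] with the preservation of linear equations, as in discrepancy theory [2, 11]. The potential function and eigenvalue count in Lemma 3 adapt ideas from [1, 10]. We apply them to all scenarios simultaneously, which avoids any dependence on $|N|$. The halving arguments for networks are modeled on the upper and lower bounds for universal trees in the theory of parity games [5, 8]. No result from these papers is needed to follow the proofs.

Section 2 constructs row-wise partitions from dual solutions and gives the two exponential lower bounds. Sections 3 and 4 treat covering recourse and network recourse, respectively.

## 2 Row-wise partitions and dual solutions

### 2.1 Construction of a row-wise partition from a set of dual values

Every $\lambda\in\Lambda^N$ *induces* a row-wise partition, in which $\mathcal N_i$ groups the scenarios by the value of $\lambda_i^k$. By Lemma 1, its bound is at least $\mathcal L(\lambda)$. We therefore seek a near-optimal dual solution that takes few values in each row.

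We use two properties of $\mathcal L$. First, it depends on $\lambda$ only through the $n_1+1$ linear functions

$$B\lambda:=\Big(\sum_{k\in N}(T^k)^\top\lambda^k,\ \sum_{k\in N}(h^k)^\top\lambda^k\Big).$$

Second, it is concave and $\mathcal L(0)=z^0$, so

$$\mathcal L(\alpha\lambda)-z^0\ge\alpha\big(\mathcal L(\lambda)-z^0\big),\quad\forall\alpha\in(0,1].\tag{4}$$

The next lemma reduces the construction to a question about a single second-stage problem. Its last step is the extreme point argument of [3, 15].

**Lemma 2** *Let $0\le\epsilon<1$ and let $S\subset\mathbb R$ be finite. Suppose that whenever $Q(r)<\infty$, some $\mu\in\Lambda\cap S^{m_2}$ satisfies $r^\top\mu\ge(1-\epsilon)Q(r)$. Then there is an $\epsilon$-accurate row-wise partition with $|\mathcal N_i|\le|S|+n_1+1$ for all $i$. For this partition, a column of $W$ with $s$ nonzero entries gives at most $|S|^s+n_1+1$ variables in (3).*

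Proof: Let $\Lambda'$ be the sum of $\operatorname{conv}(\Lambda\cap S^{m_2})$ and the recession cone of $\Lambda$. Comparing support functions gives $(1-\epsilon)\Lambda\subseteq\Lambda'\subseteq\Lambda$. Choose $\lambda\in\Lambda^N$ with $\mathcal L(\lambda)=z^*$. The polyhedron

$$\{\mu\in(\Lambda')^N\mid B\mu=(1-\epsilon)B\lambda\}$$

is nonempty and lies in the nonnegative orthant, so it has an extreme point $\mu$.

Suppose that $n_1+2$ of the vectors $\mu^k$ are not extreme points of $\Lambda'$. Each of them can be moved both ways along some nonzero direction. A nontrivial combination of these directions lies in the kernel of $B$, which contradicts the extremality of $\mu$. Hence all but at most $n_1+1$ of the vectors $\mu^k$ are extreme points of $\Lambda'$, and these belong to $S^{m_2}$. The induced partition satisfies the size bounds, and it is $\epsilon$-accurate by (4). □

### 2.2 Two exponential lower bounds

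Most of our examples have *no first stage*, meaning that $X=\{0\}$. In this case $z^0=0$ and $\mathcal L(\lambda)=\sum_k(h^k)^\top\lambda^k$. We describe such an instance by the inequalities of $\Lambda$, which specify $W$ and $d$, and by the linear dual objective of each scenario, which specifies $h^k$. All dual variables are nonnegative.

**Proposition 1** *There is an instance with $W=I$ and $d=(1,\dots,1)$ for which every $1/2$-accurate common partition has at least $\exp(m_2/32)$ components.*

Proof: Take no first stage and one scenario for each $h\in\{-1,1\}^{m_2}$. Then $z^*=|N|m_2/2$. A common partition with $L$ components uses at most $L$ dual vectors $v^1,\dots,v^L\in[0,1]^{m_2}$. For uniformly random $h$ and any $\tau>0$,

$$\exp\Big(\tau\,\mathbb E\max_lh^\top v^l\Big)\le\sum_l\mathbb E\exp(\tau h^\top v^l)\le L\exp(\tau^2m_2/2).$$

Optimizing over $\tau$ gives $z_{\mathcal R}\le|N|\sqrt{2m_2\ln L}$. This is at least $z^*/2$ only if $\ln L\ge m_2/32$. □

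Two components per row solve this example exactly. Without some structure in $W$, however, row-wise partitions can also be large.

**Proposition 2** *For every $p\ge1$ there is an instance with $m_2=2p+1$, $d\in\{0,1\}^{n_2}$, and at most three nonzero entries in each column of $W$, all in $\{\pm1,\pm2\}$, for which every $1/2$-accurate row-wise partition has size at least $2^{p/2}$.*

Proof: Take no first stage. The dual variables are $t$ and $\lambda_i,\nu_i$ for $i=1,\dots,p$, and the constraints are

$$t\le1,\qquad\lambda_i\le t,\qquad\nu_i=2\nu_{i-1}+\lambda_i\quad(\nu_0:=0).$$

Each equation is written as two inequalities. Scenario $\sigma\in\{0,1\}^p$ has objective $t-2^{p+1}\sum_i|\lambda_i-\sigma_it|$. This function is linear on $\Lambda$, and its maximum is one.

In a dual solution with value at least $z^*/2$, at least half of the scenarios have positive objective value. In each of these, $t>0$ and $\nu_p/t$ is within $1/4$ of the integer $\sum_i2^{p-i}\sigma_i$. Thus the pair $(t,\nu_p)$ takes at least $2^{p-1}$ values. The partitions of these two rows therefore have at least $2\sqrt{2^{p-1}}\geq 2^{p/2}$ components in total. □

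## 3 Small row-wise partitions for stochastic programs with covering recourse

**Theorem 1** *Suppose (1) has covering recourse, and let $0<\epsilon<1$. Define*

$$q:=\lceil16/\epsilon\rceil,\qquad\ell:=1+\ln n_2,\qquad K:=q+1+\lceil2q\ln\ell\rceil.$$

*Then there is an $\epsilon$-accurate row-wise partition with $\sum_i\max\{|\mathcal N_i|-K,0\}\le3(n_1+1)$. In particular, $|\mathcal R|\le m_2K+3(n_1+1)$.*

Lemma 2 would add $n_1+1$ components to every row. To pay for the first stage only once, we round individual entries of the dual solution instead of whole scenarios.

### 3.1 Rounding an optimal dual solution

Positive scalings of rows and columns, applied equally in all scenarios, do not change $z_{\mathcal R}$. We may therefore assume that $d_j=1$ for all $j$ and $\max_jW_{ij}=1$ for all $i$. Then $\Lambda\subseteq[0,1]^{m_2}$. We use a grid that is quadratic below $1/\ell$ and geometric above it:

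$$S:=\Big\{\frac{p^2}{q^2\ell}\ \Big|\ p=0,\dots,q\Big\}\cup\Big\{\frac{(1+1/q)^p}{\ell}\ \Big|\ p=1,\dots,\lceil2q\ln\ell\rceil\Big\}.$$

It has $K$ points. Its largest point is at least one, because $\ln(1+1/q)\ge1/(2q)$.

Consider one vector $\lambda\in\Lambda$. For each $i$, fix consecutive grid points $a_i<b_i$ with $\lambda_i\in[a_i,b_i]$, and call this interval the *cell* of entry $i$. The entry is *small* if $b_i\le1/\ell$, and *large* otherwise. A large entry satisfies

$$b_i\le(1+1/q)\lambda_i.\tag{5}$$

A small entry satisfies

$$b_i-a_i\le\frac2{q\ell},\qquad(\lambda_i-a_i)(b_i-\lambda_i)\le\frac{\lambda_i}{q^2\ell}.\tag{6}$$

The second inequality follows by putting $\xi=q^2\ell\lambda_i$ in the identity $(\xi-p^2)((p+1)^2-\xi)=\xi-(\xi-p(p+1))^2$.

Let $I$ be the set of small entries and let $\theta:=q\ell/12$. Define

$$E_j(\mu):=\sum_{i\in I}\Big[\theta W_{ij}(\mu_i-\lambda_i)+3\theta^2W_{ij}^2(\mu_i-a_i)(b_i-\mu_i)\Big],\qquad\Psi(\mu):=\sum_{j=1}^{n_2}e^{E_j(\mu)}.$$

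**Lemma 3** *Suppose every entry of $\mu$ lies in its cell.*

*(i) If $\Psi(\mu)\le\Psi(\lambda)$, then $\sum_{i\in I}W_{ij}(\mu_i-\lambda_i)\le13/q$ for every $j$.*

*(ii) For every $F\subseteq I$ there is a subspace $U$ of vectors supported on $F$, with $\dim U\ge\lfloor|F|/2\rfloor$, such that each $u\in U$ satisfies $\Psi(\mu+\tau u)\le\Psi(\mu)$ for all sufficiently small $|\tau|$.*

Proof: We first prove (i). Since $\sum_iW_{ij}^2\lambda_i\le\sum_iW_{ij}\lambda_i\le1$, inequality (6) gives $E_j(\lambda)\le3\theta^2/(q^2\ell)=\ell/48$. The quadratic terms of $E_j(\mu)$ are nonnegative, so

$$\theta\sum_{i\in I}W_{ij}(\mu_i-\lambda_i)\le E_j(\mu)\le\ln\Psi(\lambda)\le\ln n_2+\frac\ell{48}\le\frac{49\ell}{48}.$$

Dividing by $\theta$ gives (i).

For (ii), we may assume $F\neq\emptyset$. The Hessian of $\Psi$ at $\mu$, restricted to the coordinates in $F$, is $G-H$, where

$$G=\sum_je^{E_j}\nabla E_j\nabla E_j^\top,\qquad H=\operatorname{diag}\Big(6\theta^2\sum_je^{E_j}W_{ij}^2\Big)_{i\in F}.$$

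The matrix $G$ is positive semidefinite. The matrix $H$ is positive definite because $W$ has no zero row. By (6),

$$|\partial_iE_j(\mu)|\le\theta W_{ij}\big(1+3\theta(b_i-a_i)\big)\le\tfrac32\theta W_{ij},$$

and so $G_{ii}\le\frac38H_{ii}$. Thus $H^{-1/2}GH^{-1/2}$ has trace at most $3|F|/8$, and fewer than $|F|/2$ of its eigenvalues are at least one. It follows that $G-H$ is negative definite on a subspace of dimension at least $\lfloor|F|/2\rfloor+1$. Let $U$ consist of the vectors in this subspace that are orthogonal to $\nabla\Psi(\mu)$. Taylor's theorem gives (ii). □

Proof of Theorem 1: Choose $\lambda\in\Lambda^N$ with $\mathcal L(\lambda)=z^*$. For each scenario $k$, define the cells, the small and large entries, and the function $\Psi_k$ from $\lambda^k$ as above. We round in two steps.

In the first step only small entries move. Let $\mathcal F$ be the set of all $\mu=(\mu^k)_{k\in N}$ such that every entry lies in its cell, every large entry equals that of $\lambda$, and

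$$B\mu=B\lambda,\qquad\Psi_k(\mu^k)\le\Psi_k(\lambda^k),\quad\forall k\in N.$$

This set is compact and contains $\lambda$. Let $\mu$ maximize $\|\mu\|_2^2$ over $\mathcal F$. Let $F_k$ be the set of small entries of $\mu^k$ that lie strictly inside their cells, and let $U_k$ be the subspace given by Lemma 3(ii) for $F_k$.

If $\sum_k\dim U_k>n_1+1$, there is a nonzero $u=(u^k)_{k\in N}$ with $u^k\in U_k$ and $Bu=0$. For small $\tau>0$, both $\mu+\tau u$ and $\mu-\tau u$ belong to $\mathcal F$. One of them has larger norm than $\mu$, a contradiction. Hence

$$\sum_k\max\{|F_k|-1,0\}\le2\sum_k\lfloor|F_k|/2\rfloor\le2(n_1+1).\tag{7}$$

In the second step, declare *free* all large entries and one entry from each nonempty $F_k$. Keep the other entries at their values in $\mu$, and let the free entries range over their cells subject to preserving $B\mu$. This defines a nonempty polytope. At an extreme point $\bar\mu$, at most $n_1+1$ free entries lie strictly inside their cells. Together with (7), this shows that at most $3(n_1+1)$ entries of $\bar\mu$ lie outside $S$.

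Fix a scenario $k$ and a column $j$. By Lemma 3(i), the first step increases $\sum_iW_{ij}\lambda_i^k$ by at most $13/q$. In the second step, the large entries add at most $1/q$ by (5), and the one free small entry adds at most $2/q$ by (6). Therefore

$$\sum_iW_{ij}\bar\mu_i^k\le1+16/q\le1+\epsilon.$$

Thus $\bar\mu/(1+\epsilon)\in\Lambda^N$. Since $B\bar\mu=B\lambda$, we have $\mathcal L(\bar\mu)=z^*$. By (4), the partition induced by $\bar\mu/(1+\epsilon)$ is $\epsilon$-accurate, and it has the stated size. □

### 3.2 Tightness of the bound

The term $n_1$ is needed even when $W=1$ and $d=1$, as a variant of the example in [15, Section 3] shows. Let $X=\mathbb R_+^{n_1}$ and $c_k=2^{-k}$, and let scenario $k\in\{1,\dots,n_1\}$ require $x_k+y^k\ge2^k$. Then $z^0=0$ and $z^*=n_1$. Finiteness of $\mathcal L(\lambda)$ requires $\lambda^k\le2^{-k}$, so a component $P$ contributes at most $2^{-\max P}\sum_{k\in P}2^k<2$ to the bound. A $1/2$-accurate partition therefore has at least $n_1/4$ components.

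We next show that the other term, including its double logarithm, is also needed.

**Theorem 2** *Let $0<\epsilon\le1/200$, and let $M\ge\epsilon^{-2}$ be a power of two. There is an instance with covering recourse, no first stage, $M\le m_2\le2M$ and $n_2\le M^4$, for which every $\epsilon$-accurate row-wise partition has size at least*

$$\frac{M\log_2\log_2M}{800\,\epsilon}.$$

Proof: In this proof, let $q:=\lfloor1/(200\epsilon)\rfloor$ and $p:=\lceil\log_2\log_2M\rceil$. A *type* is a pair $(b,\beta)$ with

$$b\in\{1,2,4,\dots,2^{p-1}\},\qquad\beta\in\{1,1+1/q,\dots,2-1/q\}.$$

There are $M$ main rows with dual variables $\lambda_i$, divided into consecutive groups of size $2^p$. Each type has one further row, with dual variable $\nu_{b\beta}$. The constraints of $\Lambda$ are

$$\nu_{b\beta}\le1,\qquad\sum_{i\in J}\lambda_i+(4-\beta)\nu_{b\beta}\le4,\tag{8}$$

for every type $(b,\beta)$ and every set $J$ of $b$ main rows from one group. Since $q\le\sqrt M/200$ and $2^{2^p}\le M^2$, the bounds on $m_2$ and $n_2$ hold.

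For each type, divide the main rows into consecutive blocks of size $2b$. For each such block $V$, create a scenario with objective

$$2b\Big(\sum_{i\in V}\lambda_i+12\nu_{b\beta}\Big).$$

Setting $\lambda_i=\beta/b$ on $V$, $\nu_{b\beta}=1$, and all other variables to zero is feasible, because $2\beta<4$. This point has value $2b(2\beta+12)$. We claim that every point of $\Lambda$ satisfies

$$2\beta+12-\sum_{i\in V}\lambda_i-12\nu_{b\beta}\ \ge\ \frac13\sum_{i\in V}|\lambda_i-\beta/b|.\tag{9}$$

Let $A$ be the sum of the $b$ largest entries in $V$, and let $A'$ be the sum of the other $b$. By (8), $A-\beta\le3(1-\nu_{b\beta})$. Hence the left side of (9) is

$$(A-A')+2(\beta-A)+12(1-\nu_{b\beta})\ge(A-A')+2|A-\beta|.$$

A median $\xi$ of the entries in $V$ satisfies $A'\le b\xi\le A$ and $\sum_{i\in V}|\lambda_i-\xi|=A-A'$. Therefore

$$\sum_{i\in V}|\lambda_i-\beta/b|\le(A-A')+2|b\xi-\beta|\le3(A-A')+2|A-\beta|,$$

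which proves (9). In particular, the point above is optimal for its scenario, and summing over scenarios gives $z^*<16Mpq$.

Now take a row-wise partition $\mathcal R$ and an optimal dual solution from Lemma 1. The $pq$ open intervals with centers $\beta/b$ and radii $1/(4qb)$ are pairwise disjoint. For each main row $i$, at least $pq-|\mathcal N_i|$ of them contain no dual value of that row. For each such type, there is one scenario whose block contains $i$, and by (9) row $i$ contributes at least $1/(6q)$ to the loss in that scenario. Thus

$$z^*-z_{\mathcal R}\ge\frac{Mpq-|\mathcal R|}{6q}.$$

If $|\mathcal R|\le Mpq/2$, then $z^*-z_{\mathcal R}>z^*/(192q)>\epsilon z^*$. The result follows from $q\ge1/(400\epsilon)$. □

### 3.3 The number of variables in the master problem

Theorem 1 bounds the number of constraints. A dense column of $W$ can still produce many variables in (3). Splitting such columns before aggregating makes the whole master problem small.

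**Proposition 3** *Suppose (1) has covering recourse and $W$ has $Z$ nonzero entries. The second-stage problem has an equivalent formulation with $O(Z)$ rows and columns, independent of the scenarios, with the following property. For each $0<\epsilon\le1/2$, it admits an $\epsilon$-accurate row-wise partition whose master problem has*

$$O\big(Z\epsilon^{-2}\log^4(Z/\epsilon)+n_1n_2\big)$$

*aggregated constraints and second-stage variables.*

Proof: Scale as in Section 3.1. For each column $j$, take a binary tree with at most $D:=\lceil\log_2m_2\rceil+1$ levels whose leaves are the rows $i$ with $W_{ij}>0$, and in which every internal node has two children. Introduce a nonnegative variable for each node, with cost one at the root and zero elsewhere. Require each nonroot variable to be at most its parent, and use the leaf variable in place of $y_j$ in row $i$. Since $W\ge0$, the function $Q$ is unchanged.

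Let $\nu_\omega$ be the multiplier of the constraint between node $\omega$ and its parent, and set $\nu_\omega=1$ at a root. Dual feasibility requires $\nu_\omega\ge W_{ij}\lambda_i$ at a leaf. At any other node it requires $\nu_\omega$ to be at least the sum of the values at its children.

Apply Theorem 1 to the original formulation with accuracy $\eta:=\epsilon/3$, and take an optimal dual solution $\lambda$ from Lemma 1. In each scenario, work upward from the leaves and give every node the smallest value in

$$\{(\eta/m_2)(1+\eta/D)^p\mid p=0,1,\dots\}$$

that meets its requirement. The value at each root is at most $(1+\eta/D)^D(1+\eta)\le e^{2\eta}$. Hence only $K'=O(\eta^{-1}D\log(m_2/\eta))$ different values occur. Multiplying $\lambda$ and $\nu$ by $e^{-2\eta}$, and then raising the root values to one, gives a feasible dual solution. The new rows have zero right-hand sides and do not involve $x$. By (4), the induced partition is $\epsilon$-accurate, since $(1-\eta)e^{-2\eta}\ge1-\epsilon$.

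Each new row has at most $K'$ components. The value at an internal node is determined by the values at its two children, so its column gives at most $(K')^2$ variables. The value at a leaf is determined by $\lambda_i^k$, so its column gives at most $|\mathcal N_i|$ variables. The leaves thus give at most $ZK+3(n_1+1)n_2$ variables in total, where $K$ is the constant of Theorem 1 for accuracy $\eta$. Adding these counts proves the bound. □

## 4 Row-wise partitions for stochastic programs with network recourse

We identify the rows with nodes $1,\dots,m_2$, and add a node $0$ that has no row. A column is an arc $(u,v)$, with entry $-1$ in row $u$ and entry $+1$ in row $v$. With the convention $\lambda_0=0$,

$$\Lambda=\{\lambda\ge0\mid\lambda_v-\lambda_u\le d_{uv}\text{ for every arc }(u,v)\}.$$

Arc capacities, including those that depend on the scenario or affinely on $x$, fit this form through the standard transformation that adds one node per capacitated arc.

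Small integer costs are easy to handle. The extreme points of $\Lambda$ are then integral, with entries at most $m_2\|d\|_\infty$. Lemma 2 with $\epsilon=0$ gives an exact partition with at most $m_2\|d\|_\infty+n_1+2$ components per row, in the spirit of [3]. The next result does not depend on the costs.

**Theorem 3** *Suppose (1) has network recourse with $m_2\ge2$, and let $0<\epsilon<1$. There is an $\epsilon$-accurate row-wise partition with at most $(m_2/\epsilon)^{O(\log m_2)}+n_1$ components per row. Its master problem has at most $(m_2/\epsilon)^{O(\log m_2)}+n_1$ variables per arc.*

### 4.1 A quasi-polynomial set of node potentials

A uniform grid is not enough, because a very cheap arc may carry enough flow to account for most of the cost. We must preserve differences of potentials with small *relative* error. We do this by writing each potential as a sum of logarithmically many differences and rounding those differences.

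**Lemma 4** *Let $m\ge1$ and $a_0\le a_1\le\dots\le a_m$. There is a tree on $\{0,\dots,m\}$, rooted at $0$ and of depth at most $\lfloor\log_2m\rfloor+1$, such that for all $u$ and $v$, every edge $\{i,j\}$ on the path from $u$ to $v$ satisfies $|a_i-a_j|\le m|a_u-a_v|$.*

Proof: The path between $u<v$ is contained in the union of the paths between consecutive indices from $u$ to $v$. It therefore suffices to consider $v=u+1$. We use induction on $m$. By reflection, the induction hypothesis also provides trees rooted at the right end, and a single point is a tree of depth zero.

Let $p:=\lceil m/2\rceil$, and choose $s\in\{1,\dots,p\}$ to maximize $a_s-a_{s-1}$. Build a tree on $\{0,\dots,s-1\}$ rooted at $0$, and trees on $\{s,\dots,p\}$ and $\{p,\dots,m\}$ rooted at $p$. Join them by the edge $\{0,p\}$. Each of the three intervals has at most $\lfloor m/2\rfloor$ gaps, which gives the depth bound.

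Every consecutive pair other than $(s-1,s)$ is covered by the induction hypothesis. The path from $s-1$ to $s$ stays in $\{0,\dots,p\}$, so each of its edges has length at most $a_p-a_0\le m(a_s-a_{s-1})$. □

Proof of Theorem 3: We construct a set $S$ for Lemma 2. Write $m:=m_2$. Among parallel arcs only the cheapest affects $\Lambda$ and $Q$, so in constructing $S$ we may assume there are at most $(m+1)^2$ arcs. Let $D:=\lfloor\log_2m\rfloor+1$ and $\eta:=\epsilon/(8mD)$, and define

$$\Gamma:=\{0\}\cup\Big\{\frac{j\epsilon d_{uv}}{2m}\ \Big|\ (u,v)\text{ an arc},\ j\in\mathbb Z,\ 0\le j\le\frac{2m}\epsilon\Big\},$$

$$\Gamma':=\{j\eta g\mid g\in\Gamma,\ j\in\mathbb Z,\ |j|\le m/\eta\},\qquad S:=\Big\{\frac{g_1+\dots+g_D}{1+\epsilon/4}\ \Big|\ g_1,\dots,g_D\in\Gamma'\Big\}.$$

Then $|\Gamma'|=(m/\epsilon)^{O(1)}$, and so $|S|=(m/\epsilon)^{O(\log m)}$.

Fix $r$ with $Q(r)<\infty$, and let $y$ and $\lambda$ be optimal primal and dual solutions of (2). Relabel the nodes so that $0=\lambda_0\le\lambda_1\le\dots\le\lambda_m$. Round each gap $\lambda_i-\lambda_{i-1}$ down to the nearest element of $\Gamma$, and let $0=a_0\le\dots\le a_m$ be the partial sums of the rounded gaps. No gap has increased. If $\lambda_v-\lambda_u=d_{uv}$, then each of the at most $m$ gaps between $u$ and $v$ loses at most $\epsilon d_{uv}/(2m)$. Thus

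$$a_v-a_u\ge(1-\epsilon/2)d_{uv}\quad\text{whenever }\lambda_v-\lambda_u=d_{uv}.\tag{10}$$

Apply Lemma 4 to $a$. Consider a tree edge from a parent $i$ to a child $j$, and let $g\in\Gamma$ be the largest gap of $a$ between $i$ and $j$. Then $g\le|a_j-a_i|\le mg$. If $g>0$, round $a_j-a_i$ toward zero to a multiple of $\eta g$; otherwise leave it at zero. The result lies in $\Gamma'$, and the error is at most $\eta|a_j-a_i|$.

Let $\tilde a_v$ be the sum of the rounded differences on the path from $0$ to $v$. Every tree path has at most $2D$ edges, so Lemma 4 gives

$$|(\tilde a_v-\tilde a_u)-(a_v-a_u)|\le2D\eta m|a_v-a_u|=\frac\epsilon4|a_v-a_u|,\quad\forall u,v.\tag{11}$$

Set $\mu:=\tilde a/(1+\epsilon/4)$, whose entries lie in $S$. By (11), $\lambda_u\le\lambda_v$ implies $0\le\mu_v-\mu_u\le\lambda_v-\lambda_u$. Since $\mu_0=0$ and $d\ge0$, it follows that $\mu\in\Lambda$, and that $\mu_i=0$ whenever $\lambda_i=0$. Complementary slackness therefore gives $\mu^\top(Wy-r)=0$.

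An arc with $y_{uv}>0$ is tight for $\lambda$. For such an arc, (10) and (11) give

$$\mu_v-\mu_u\ge\frac{(1-\epsilon/4)(1-\epsilon/2)}{1+\epsilon/4}\,d_{uv}\ge(1-\epsilon)d_{uv}.$$

Hence $r^\top\mu=\sum_{(u,v)}y_{uv}(\mu_v-\mu_u)\ge(1-\epsilon)Q(r)$. Lemma 2, with at most two nonzero entries per column, completes the proof. □

### 4.2 Tightness of the bound

We now show that the exponent in Theorem 3 must grow like $\log m_2$. In the example, the optimal potentials form nested clusters, and each scenario chooses the distances between the clusters.

**Theorem 4** *For every integer $D\ge20$ there is an instance with no first stage, whose second stage is a transportation problem with nonnegative costs and $m_2=4^D$ nodes, for which every $1/2$-accurate row-wise partition has size at least*

$$\tfrac13\,2^{D^2/32-D}=m_2^{\Omega(\log m_2)}.$$

Proof: We first describe the instance. Let $M:=2^D$, $R:=16M^{D+1}$ and $\delta_j:=R^{-2j}$. There are $M$ customers, which we identify with the leaves of a complete binary tree in left-to-right order. The internal nodes have levels $1,\dots,D$, with the root at level one.

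For an internal node $\omega$ at level $t$, let $w_\omega:=2^{1-t}$ be the fraction of leaves below it. Then $\sum_\omega w_\omega=D$. Let $\omega^-$ be the last leaf of its left subtree, and let $\omega^+$ be the first leaf of its right subtree. Every pair of consecutive leaves arises in this way from exactly one $\omega$.

Let $J_t:=\{(t-1)M+1,\dots,tM\}$. For each $\omega$ at level $t$ and each $j\in J_t$, create a supplier that ships to $\omega^-$ at cost zero and to $\omega^+$ at cost $\delta_j$. There are $M+(M-1)M=4^D$ nodes in total. With dual variables $\lambda$ for customers and $\nu$ for suppliers, the constraints of $\Lambda$ are

$$\lambda_{\omega^-}-\nu_{\omega j}\le0,\qquad\lambda_{\omega^+}-\nu_{\omega j}\le\delta_j.$$

The scenario set is $N=J_1\times\dots\times J_D$. In scenario $(j_1,\dots,j_D)$, write $j(\omega):=j_t$ when $\omega$ has level $t$. The objective of this scenario is

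$$\sum_\omega\frac{w_\omega}{\delta_{j(\omega)}}\big(\lambda_{\omega^-}+\lambda_{\omega^+}-2\nu_{\omega j(\omega)}\big).$$

Put $\gamma_\omega:=(\lambda_{\omega^+}-\lambda_{\omega^-})/\delta_{j(\omega)}$. For fixed $\lambda$, the maximum of this objective over feasible $\nu$ is

$$\sum_\omega w_\omega\big(1-|\gamma_\omega-1|\big).\tag{12}$$

We can make every $\gamma_\omega$ equal to one. Each scenario therefore has optimal value $D$, and $z^*=D|N|$.

Now take a $1/2$-accurate row-wise partition $\mathcal R$ and an optimal dual solution from Lemma 1. Let $S$ be the set of all values taken by the customer variables. Then $|S|\le|\mathcal R|$ and $|S|\le M^{D+1}$.

Sort $S$ and cut it at every gap larger than $R\delta_j$. We call the pieces *$j$-clusters*, and write $C_j(a)$ for the one containing $a$. The $(j+1)$-clusters refine the $j$-clusters. Say that $j$ is a *halving index* of $a$ if $|C_{j+1}(a)|\le|C_j(a)|/2$. The number of halving indices of any $a\in S$ is at most

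$$\log_2|S|\le D^2+D\le\sqrt M.\tag{13}$$

Call a scenario *good* if its dual objective value is at least $D/4$. The values are at most $D$ and their average is at least $D/2$, so at least one third of the scenarios are good. We claim that for every good scenario $(j_1,\dots,j_D)$, some $a\in S$ has at least $D/16$ of the numbers $j_1,\dots,j_D$ as halving indices.

Fix a good scenario. By (12), $\sum_\omega w_\omega|\gamma_\omega-1|\le D$, so $|\gamma_\omega|\le1+DM\le R$ for every $\omega$. Thus

$$|\lambda_{\omega^+}-\lambda_{\omega^-}|\le R\delta_{j(\omega)},\quad\forall\omega.\tag{14}$$

Call $\omega$ *wide* if $\gamma_\omega\ge1/8$. Any other node contributes at most $w_\omega/8$ to (12), so the wide nodes have total weight at least $D/8$.

Let $\omega$ be wide, and let $j=j(\omega)$. Every internal node strictly below $\omega$ has index at least $j+1$. By (14), the values at all leaves below $\omega$ lie in one $j$-cluster, and the values in each of its two subtrees lie in one $(j+1)$-cluster. These two $(j+1)$-clusters are different, because each has diameter at most

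$$|S|R\delta_{j+1}=|S|\delta_j/R\le\delta_j/16,$$

whereas $\lambda_{\omega^+}-\lambda_{\omega^-}\ge\delta_j/8$. One of them contains at most half of the $j$-cluster. Hence $j$ is a halving index for the values at all leaves of one subtree of $\omega$, and these form a fraction $w_\omega/2$ of all leaves.

Summing over wide nodes, the average leaf has at least $D/16$ levels $t$ for which $j_t$ is a halving index of its value. This proves the claim.

Finally, fix $a\in S$ and choose a scenario uniformly at random. The indices $j_t$ are independent. By (13), each is a halving index of $a$ with probability at most $M^{-1/2}$. A union bound over sets of levels shows that at least $D/16$ of them are halving indices with probability at most $2^DM^{-D/32}$. By the claim, $|S|\,2^DM^{-D/32}\ge1/3$, which is the stated bound. □

## 5 Concluding remarks

Giving each second-stage constraint its own scenario partition extends the existence of small partitions, in approximate form, well beyond simple recourse. For fixed $\epsilon$, covering recourse needs a number of aggregated constraints that is linear in $n_1$ and, up to a doubly logarithmic factor, linear in $m_2$. Network recourse with nonnegative costs needs a number that is quasi-polynomial in $m_2$. Both growth rates are attained by examples, and a common partition can be exponentially large in either class.

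These are existence results. As in [15, Proposition 4], the partitions are constructed from an optimal dual solution, and we have not tested them computationally. The main question they leave open is how to find such partitions adaptively while keeping every master problem small. Rounding loses a fraction of the bound, so using it as a merging step in every iteration would accumulate errors.

Our proofs also rely on linear programming duality and on $d\ge0$. They do not cover integer first-stage variables or second stages that earn revenue. For networks, Theorems 3 and 4 agree up to the constant in the exponent when $m_2^{-O(1)}\le\epsilon\le1/2$, and the correct dependence on smaller $\epsilon$ remains open.
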